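\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\CSP}{\mathrm{CSP}}

\begin{document}

\title{A short proof of the Revised Chen Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fix a finite idempotent algebra $\Alg$ and encode its invariant relations in disjunctive normal form. Martin showed that $\QCSP(\Inv(\Alg))$ lies in NP when $\Alg$ has polynomially generated powers (PGP), and is co-NP-hard when it does not. We give a short proof from the definitions, importing only the NP-hardness of 3SAT. A single condition on term operations decides both the growth rate and the complexity, so Zhuk's gap theorem, on which the earlier proofs rest, comes out as a by-product. A variant of the argument proves the same dichotomy, under the same encoding, without idempotence.
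\end{abstract}

\section{Introduction}

The purpose of this note is to give an elementary proof of a known dichotomy for quantified constraint satisfaction. Chen \cite{Meditations} conjectured that the QCSP over a finite language with all constants is in NP if the polymorphisms have the PGP, and is Pspace-complete if they do not. Martin \cite{Martin} proved the following version for infinite signatures, which also appears in \cite{CMZ,CMMZ}.

\begin{theorem}[Revised Chen Conjecture]
\label{thm:all}
For a finite idempotent algebra $\Alg$, with relations encoded in disjunctive normal form, $\QCSP(\Inv(\Alg))$ is in NP if $\Alg$ has the PGP and is co-NP-hard otherwise.
\end{theorem}

Both halves of the earlier proofs depend on Zhuk's work on generating sets \cite{ZhukGap}. He shows that the PGP implies switchability by constructing special invariant relations and counting their images under permutations of coordinates (Lemmas 5 and 6 and Theorem 7 there). When the PGP fails, a further chain of results (Theorem 3 and Lemmas 8--11 there) produces an explicit family of invariant relations. From this family Martin defines a second one, which encodes not-all-equal satisfiability. The step from switchability to NP first went through adversaries and canonical sentences \cite{ChenPGP,CMM}, and was later much shortened by Zhuk \cite{ZhukPGP}. The simplest proof we know of combines \cite{ZhukGap}, \cite{ZhukPGP} and Martin's reduction.

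We assume none of these results. We ask only whether $\Alg$ has a \emph{split}: two non-empty sets whose preimages, under each term operation, have disjoint projections to some coordinate. If there is no split, the operations that witness this remove switches from a tuple directly (Lemma~\ref{lem:switch}). If there is one, a single composition of terms shows that a largest split can serve as the two truth values (Lemma~\ref{lem:max}), and 3SAT translates literal by literal. These two lemmas replace everything that was taken from \cite{ZhukGap}, as well as both families of relations. For the step from switchability to NP (Lemma~\ref{lem:np}) we condense the arguments of \cite{CMM,ZhukPGP}.

The proof of Theorem~\ref{thm:all} is complete at the end of Section~\ref{sec:results}. Section~\ref{sec:general} is a supplement that removes the hypothesis of idempotence.

\section{Preliminaries}

Throughout, $\Alg$ is a fixed algebra on $A=\{a_1,\ldots,a_n\}$. Operations have positive arity and act on tuples coordinatewise. The \emph{term operations} of $\Alg$ are the compositions of its operations and the projections. The algebra is \emph{idempotent} if they all satisfy $f(x,\ldots,x)=x$, in which case they are all surjective. A set $G\subseteq A^m$ \emph{generates} the tuples $f(t^1,\ldots,t^r)$, where $f$ is a term operation and $t^1,\ldots,t^r\in G$. If $A^m$ can be generated by a number of tuples polynomial in $m$, then $\Alg$ has the \emph{PGP}. If $\Omega(b^m)$ tuples are needed, for some $b>1$, then $\Alg$ has \emph{exponentially generated powers} (EGP).

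The relations closed under all term operations form $\Inv(\Alg)$. A relation defined from these using only $\exists$, $\wedge$ and $=$, that is, by a \emph{primitive positive} formula, is again in $\Inv(\Alg)$. The problem $\QCSP(\Inv(\Alg))$ asks whether a prenex sentence is true, where the quantifier-free part is a conjunction of atoms over $\Inv(\Alg)$. In $\CSP(\Inv(\Alg))$ all quantifiers are existential. As in \cite{Martin}, each relation of an instance is given by a formula in disjunctive normal form (DNF) over equality and the constants $a_1,\ldots,a_n$, and its invariance is a condition on the input. Our proofs apply unchanged if arbitrary quantifier-free formulas are allowed.

A \emph{run} of a tuple is a maximal interval of positions on which it is constant, and a \emph{switch} is the boundary between two consecutive runs. The algebra $\Alg$ is \emph{switchable} if there is a $k$ such that every $A^m$ is generated by its tuples with at most $k$ switches. There are at most $m^kn^{k+1}$ such tuples, and they can be listed in polynomial time. In particular, switchability implies the PGP.

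For $f:A^r\to A$, a coordinate $i$ and a set $P\subseteq A$, put
\[ f_i[P]:=\{x_i : x\in A^r,\ f(x)\in P\}. \]

\begin{definition}
The operation $f$ \emph{joins} $P$ and $Q$ if $f_i[P]\cap f_i[Q]\neq\emptyset$ for every coordinate $i$. A \emph{split} of $\Alg$ is a pair $(P,Q)$ of non-empty subsets of $A$ that no term operation joins.
\end{definition}

The identity operation joins any two sets that meet, so the two sides of a split are disjoint.

\section{Results}
\label{sec:results}

We begin with membership in NP. The first two lemmas do not assume idempotence.

\begin{lemma}
\label{lem:switch}
Suppose that, for all distinct $a,b\in A$, some surjective term operation joins $\{a\}$ and $\{b\}$. Then $\Alg$ is switchable.
\end{lemma}
\begin{proof}
Fix such an operation for each pair $(a,b)$, and let $s$ bound their arities. We show that a tuple $t$ with more than $n^2s$ switches is generated by tuples with fewer switches than $t$. The lemma then follows by induction, with $k=n^2s$.

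For some $a\neq b$, at least $s$ switches of $t$ lead from a run of $a$'s to a run of $b$'s. Let $f$ be the operation fixed for $(a,b)$, of arity $r\leq s$, and select $r$ of these switches. The $2r$ runs adjacent to them are distinct, because $a\neq b$.

As $f$ is surjective, we may choose for each run $I$ of $t$ a tuple $x^I\in A^r$ such that $f(x^I)$ is the value of $t$ on $I$. As $f$ joins $\{a\}$ and $\{b\}$, we may arrange that $x^I_i=x^J_i$ when $I$ and $J$ are the two runs at the $i$th selected switch. Let $t^i$ be the tuple that takes the constant value $x^I_i$ on each run $I$. Then $t=f(t^1,\ldots,t^r)$. Moreover, $t^i$ switches only where $t$ does, and not at the $i$th selected switch. \qed
\end{proof}

\begin{lemma}
\label{lem:np}
If $\Alg$ is switchable, then $\QCSP(\Inv(\Alg))$ reduces in polynomial time to a conjunction of instances of $\CSP(\Inv(\Alg))$ with constants, and is in NP.
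\end{lemma}
\begin{proof}
Let $k$ witness switchability. After adding dummy variables, an instance has the form $\phi=\forall x_1\exists y_1\ldots\forall x_m\exists y_m\,\psi$. Take $mn$ new variables, in the order $z_{11},\ldots,z_{1n},\ldots,z_{m1},\ldots,z_{mn}$. Working from the inside out, replace each subformula
\[ \forall x_i\,\theta(x_i) \qquad\mbox{by}\qquad \theta(z_{i1})\wedge\ldots\wedge\theta(z_{in}). \]
The result is primitive positive, so it defines a relation $W\subseteq A^{mn}$ in $\Inv(\Alg)$. By construction, $t\in W$ iff $\phi$ holds when each $x_i$ ranges only over $T_i:=\{t_{i1},\ldots,t_{in}\}$. Restricting universal quantifiers preserves truth, and some $t$ has $T_i=A$ for all $i$. Hence $\phi$ is true iff $W=A^{mn}$. Since $W$ is invariant, this holds iff $W$ contains every tuple with at most $k$ switches.

For such a tuple $t$, all but at most $k$ of the sets $T_i$ are singletons. So if we replace each $\forall x_i\,\theta(x_i)$ in $\phi$ by $\bigwedge_{c\in T_i}\theta(c)$, we express $t\in W$ by a sentence with at most $n^k$ copies of $\psi$. Renaming its bound variables apart and moving the quantifiers to the front gives a CSP instance with constants. An NP algorithm lists these polynomially many instances, guesses a solution to each, and checks it by evaluating the DNFs. \qed
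\end{proof}

\begin{theorem}
\label{thm:easy}
If a finite idempotent algebra $\Alg$ has no split, then it has the PGP, and $\QCSP(\Inv(\Alg))$ is in NP by reduction to polynomially many instances of $\CSP(\Inv(\Alg))$.
\end{theorem}
\begin{proof}
All term operations are surjective, so Lemmas~\ref{lem:switch} and~\ref{lem:np} apply. Constants can be replaced by singleton unary relations, which are invariant by idempotence. \qed
\end{proof}

We turn to algebras that have a split.

\begin{lemma}
\label{lem:max}
Let $\Alg$ be idempotent, and let $(P,Q)$ be a split with $|P|+|Q|$ as large as possible. Then every term operation $f$ has a coordinate $i$ with $f_i[P]=P$ and $f_i[Q]=Q$.
\end{lemma}
\begin{proof}
Idempotence gives $f_i[P]\supseteq P$ and $f_i[Q]\supseteq Q$ for all $i$. By maximality, it is enough to show that some $(f_i[P],f_i[Q])$ is a split. Suppose instead that, for each $i$, a term operation $g^i$ joins $f_i[P]$ and $f_i[Q]$. Using disjoint lists of variables $x^1,\ldots,x^r$, form the term operation
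\begin{equation}
\label{eq:h}
h(x^1,\ldots,x^r):=f(g^1(x^1),\ldots,g^r(x^r)).
\end{equation}
Consider any variable of $h$, say the $j$th of the list $x^i$. By the choice of $g^i$, there are tuples $u,v$ with $u_j=v_j$, $g^i(u)\in f_i[P]$ and $g^i(v)\in f_i[Q]$. Thus $g^i(u)$ is the $i$th entry of a tuple that $f$ maps into $P$. As the other $g^\ell$ are surjective, $x^i=u$ extends to an argument that $h$ maps into $P$. Likewise $x^i=v$ extends to an argument that $h$ maps into $Q$. These two arguments agree on the chosen variable. Hence $h$ joins $P$ and $Q$, a contradiction. \qed
\end{proof}

For a 3CNF formula $\gamma$ and disjoint non-empty sets $P,Q\subseteq A$, let $\gamma^{P,Q}$ be the result of replacing each positive literal $v$ by $v\in P$ and each negative literal $\neg v$ by $v\in Q$. Then $\gamma$ is satisfiable iff $\gamma^{P,Q}$ is satisfiable over $A$. In one direction, send the true variables into $P$ and the false ones into $Q$. In the other, declare a variable true exactly when its value lies in $P$.

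The negation of $\gamma^{P,Q}$ has a DNF of size linear in that of $\gamma$. For each clause, with variables $v,v',v''$, include a disjunct $v=c\wedge v'=c'\wedge v''=c''$ for each of the at most $n^3$ assignments $(c,c',c'')$ that falsify it.

\begin{theorem}
\label{thm:hard}
If a finite idempotent algebra $\Alg$ has a split, then $A^m$ needs at least $2^m$ generators for every $m$, and $\QCSP(\Inv(\Alg))$ is co-NP-hard.
\end{theorem}
\begin{proof}
Take $(P,Q)$ as in Lemma~\ref{lem:max}. That lemma has the following consequence.
\begin{quote}
$(*)$ If $t=f(t^1,\ldots,t^r)$ for a term operation $f$, then some $t^i$ has an entry in $P$ wherever $t$ does, and an entry in $Q$ wherever $t$ does.
\end{quote}
The $2^m$ products $S_1\times\ldots\times S_m$ with each $S_j\in\{P,Q\}$ are non-empty and pairwise disjoint. By $(*)$, a generating set of $A^m$ meets every one of them. This proves the first claim.

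Now let $\gamma$ be a 3CNF formula in $v_1,\ldots,v_m$, and let $R\subseteq A^m$ be defined by $\neg\gamma^{P,Q}$, written in DNF as above. By $(*)$, if $f(t^1,\ldots,t^r)$ satisfies $\gamma^{P,Q}$ then so does some $t^i$. In other words, $R\in\Inv(\Alg)$. The instance $\forall v_1\ldots\forall v_m\,R(v_1,\ldots,v_m)$ is computable in polynomial time, and it is true iff $\gamma$ is unsatisfiable. Since 3SAT is NP-hard \cite{Papa}, the second claim follows. \qed
\end{proof}

By Theorems~\ref{thm:easy} and~\ref{thm:hard}, a finite idempotent algebra has the PGP exactly when it has no split. Their complexity statements therefore prove Theorem~\ref{thm:all}.

\section{Algebras that need not be idempotent}
\label{sec:general}

Without idempotence, term operations may fail to be surjective, and we have to keep track of their images. Call $(U,P,Q)$ a \emph{split triple} if $P$ and $Q$ are non-empty subsets of $U\subseteq A$ and no term operation whose image contains $U$ joins $P$ and $Q$. The identity again shows that $P\cap Q=\emptyset$. A tuple \emph{covers} $U$ if every element of $U$ occurs in it. The next lemma takes the place of $(*)$.

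\begin{lemma}
\label{lem:general}
Let $(U,P,Q)$ be a split triple, let $f$ be a term operation, and let $t=f(t^1,\ldots,t^r)$ cover $U$. Then there are an index $i$ and a split triple $(U',P',Q')$ such that $t^i$ covers $U'$, has an entry in $P'$ wherever $t$ has one in $P$, and has an entry in $Q'$ wherever $t$ has one in $Q$.
\end{lemma}
\begin{proof}
Let $U_i$ be the set of entries of $t^i$, and put $P_i:=\{t^i_p:t_p\in P\}$ and $Q_i:=\{t^i_p:t_p\in Q\}$. These are non-empty because $t$ covers $U$. It suffices to show that some $(U_i,P_i,Q_i)$ is a split triple. If none is, choose for each $i$ a term operation $g^i$ that joins $P_i$ and $Q_i$ and whose image contains $U_i$. Define $h$ by (\ref{eq:h}).

For every position $p$ and every $\ell$, the entry $t^\ell_p$ is in the image of $g^\ell$. So $t_p$ is in the image of $h$, and that image contains $U$. For the same reason, if $g^i(u)=t^i_p$, then $x^i=u$ extends to an argument on which $h$ takes the value $t_p$. Now, for the $j$th variable of $x^i$, take $u,v$ with $u_j=v_j$, $g^i(u)\in P_i$ and $g^i(v)\in Q_i$. They extend to arguments that $h$ maps into $P$ and $Q$ respectively. Hence $h$ joins $P$ and $Q$, a contradiction. \qed
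\end{proof}

\begin{proposition}
\label{prop:general}
Let $\Alg$ be any finite algebra, with relations encoded in DNF. Either $\Alg$ has the PGP and $\QCSP(\Inv(\Alg))$ is in NP, or $\Alg$ has the EGP and $\QCSP(\Inv(\Alg))$ is co-NP-hard.
\end{proposition}
\begin{proof}
If there is no split triple of the form $(A,\{a\},\{b\})$, then Lemmas~\ref{lem:switch} and~\ref{lem:np} give the first alternative. Otherwise fix such a triple.

Let $G$ generate $A^{m+n}$ and let $w\in\{a,b\}^m$. Applied to $(w,a_1,\ldots,a_n)$, Lemma~\ref{lem:general} gives $u\in G$ and disjoint sets $P',Q'$ with $u_j\in P'$ when $w_j=a$, and $u_j\in Q'$ when $w_j=b$. The pair $(u,P')$ determines $w$. So $|G|\geq 2^{m-n}$, and $\Alg$ has the EGP.

Given a 3CNF formula $\gamma$, let $v_1,\ldots,v_m$ list its variables together with $n$ unused ones. Let $N$ be the set of $t\in A^m$ such that, for some split triple $(U,P,Q)$, the tuple $t$ covers $U$ and satisfies $\gamma^{P,Q}$. By Lemma~\ref{lem:general}, $R:=A^m\setminus N$ is invariant. If $N\neq\emptyset$, then $\gamma$ is satisfiable. The converse follows by using $(A,\{a\},\{b\})$ and letting the unused variables enumerate $A$. So $\forall v_1\ldots\forall v_m\,R(v_1,\ldots,v_m)$ is true iff $\gamma$ is unsatisfiable. Finally, $R$ is defined by
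\[ \bigwedge_{(U,P,Q)}\Bigl(\neg\gamma^{P,Q}\ \vee\ \bigvee_{c\in U}\ \bigwedge_{j=1}^m v_j\neq c\Bigr), \]
where the conjunction runs over the split triples. This is a conjunction of at most $8^n$ DNFs of linear size. As $n$ is fixed, multiplying it out gives a DNF in polynomial time. \qed
\end{proof}

\section{Discussion}

Several ingredients above have earlier sources. Joining is a term-operation form of Zhuk's criterion \cite[Theorem 3]{ZhukGap}, which asks whether the tuples with $x_1=x_2\vee\ldots\vee x_{2m-1}=x_{2m}$ generate $A^{2m}$. The induction on switches and the choice of a frequent pair $(a,b)$ in Lemma~\ref{lem:switch} have counterparts in his Lemmas 5 and 6. The conclusion of Lemma~\ref{lem:max} is his $\alpha\beta$-projectivity, with $\alpha=A\setminus P$ and $\beta=A\setminus Q$, which he reaches through two maximality arguments on invariant relations. It is also akin to the cube term blockers of Markovi\'c, Mar\'oti and McKenzie \cite{MMM}. Composing terms on disjoint variables is a standard device; see for example \cite{BartoKozik}.

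In Lemma~\ref{lem:np}, the $m$ blocks of $n$ variables come from the canonical sentences of \cite{CMM}, and the expansion of universal quantifiers into conjunctions is used as in \cite{ZhukPGP}. Combining the two avoids any manipulation of Skolem functions. The use of one universally quantified constraint for hardness is from \cite{Martin}, where it is traced to Bodirsky and Chen \cite{BodirskyChen}. What we add is the case distinction on splits, and the direct proofs of Lemmas~\ref{lem:switch}, \ref{lem:max} and~\ref{lem:general} that it allows.

In Proposition~\ref{prop:general}, the gap between PGP and EGP is Zhuk's theorem \cite{ZhukGap}, and membership in NP is proved for finite languages in \cite{ZhukPGP}. We are not aware of an earlier proof of the hardness statement without idempotence.

Our hardness results use relations of unbounded arity, succinctly encoded. They do not carry over to finite languages unless $\mathrm{P}=\mathrm{NP}$, since Zhuk and Martin \cite{Monsters} found a finite language with constants whose polymorphisms have the EGP and whose QCSP is in P.

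\end{document}
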